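\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\mean}{mean}
\newcommand{\Q}{\mathbb{Q}^\ast}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Linear Convergence for Network Topology Inference under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GLOPSS is a four-block linearized ADMM proposed by Peng, Tang, Wang and Shen for learning a graph from smooth signals when some nodes are hidden. Their main theorem says that, for sufficiently small step sizes, the iterates converge linearly to a KKT point. We give a short proof that uses only elementary convex analysis. It covers both variants of the method, all positive model and penalty parameters, and every initial point, with explicit step sizes. The original paper also states a refinement: a contraction at every step, in a specified metric, over a specified range of step sizes. We show that this refinement is false. Our theorem recovers it with two changes, a constant prefactor and a halved bound on one step size, and two counterexamples show that neither change can simply be omitted.
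\end{abstract}

\noindent\textbf{Keywords:} Graph learning, partial observability, multi-block ADMM, linear convergence

\section{Introduction}
Many data sets consist of signals on a network whose edges are unknown. A standard way to estimate the edges is to look for a graph on which the signals vary little \cite{dong,kalofolias}. Buciulea, Rey and Marques \cite{buciulea} extended this approach to networks with hidden nodes, whose effect they represent by a low-rank or column-sparse matrix. Peng, Tang, Wang and Shen \cite{peng} solve the resulting convex program by GLOPSS, a linearized alternating direction method of multipliers (ADMM) with four blocks. Their central claim is that GLOPSS converges globally at a linear rate.

For two blocks, such results are well understood. Ma \cite{ma} proves convergence after grouping the variables into two blocks, and Han, Sun and Zhang \cite{han} obtain a linear rate under a calmness condition. Wang, Yao and So \cite{wang} prove an error bound, and hence a linear rate, for graph learning without hidden nodes. With three or more blocks, ADMM can diverge \cite{chen}. Xu and Wang \cite{xu} recently showed that it can cycle even when the last block is a nonnegative slack variable, as it is in GLOPSS.

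The only analysis of GLOPSS that we know is in \cite{peng}, and it follows two routes. Theorem 1 there, for sufficiently small step sizes, is deduced from the multi-block theory of Hong and Luo \cite{hong}. That theory assumes a small \emph{dual} step and compact polyhedral constraint sets, whereas the dual step of GLOPSS equals its penalty parameter and its constraint sets are unbounded. Theorem 3 there, for explicit step sizes, combines a descent inequality with an error bound quoted from \cite{wang}. The derivation of that inequality drops terms that couple different blocks. The error bound also needs an argument, because such bounds can fail for the nuclear norm \cite{zhou}. Table \ref{tab} summarizes these analyses.

\begin{table}[t]
\centering\small
\caption{Comparison of Convergence Analyses}\label{tab}
\begin{tabular}{lll}
\toprule
Analysis & Treatment of the block coupling & Error bound\\
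\midrule
\cite[Theorem 1]{peng} & quoted from \cite{hong} & quoted\\
\cite[Theorem 3]{peng} & two-block argument of \cite{ma}, cross terms dropped & quoted\\
This paper & one scalar cross term, which telescopes & proved directly\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item[1)] We prove \cite[Theorem 1]{peng} in full, with explicit step sizes that do not depend on the initial point (Theorem \ref{main}). No convergence or error-bound theorem is imported. The proof is short because GLOPSS satisfies the energy identity of a two-block method up to a single product of two scalars, and because the error bound reduces to locating one scalar multiplier.
\item[2)] We show that \cite[Theorem 3]{peng} cannot be proved as stated. The distance it claims to contract can increase (Proposition \ref{nocontr}), and its step-size range admits periodic orbits (Proposition \ref{cycle}). The convergence proof does not use these examples.
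\end{itemize}
The plan of combining descent with an error bound is classical \cite{luo} and is also that of \cite{han,wang,peng}. Lemma \ref{energy} is the usual two-block computation \cite{ma,han}, with the extra term retained. The new steps are the treatment of that term and the direct error bound.

\textbf{\textit{Synopsis:}} Sections \ref{s2} and \ref{s3} recall the model and the algorithm. Section \ref{s4} states the results and derives the main theorem from four lemmas, and Section \ref{s5} concludes. The lemmas are proved in Appendices \ref{a1}--\ref{a4}, and the counterexamples are given in Appendices \ref{a5} and \ref{a6}.

\section{Problem Formulation}\label{s2}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $P\succ0$, we put $\|x\|_P^2=x^TPx$ and denote the corresponding distance by $\dist_P$. Logarithms, quotients, inequalities and $[\,\cdot\,]_+=\max\{\cdot,0\}$ act entrywise. The letter $C$ denotes a positive constant whose value may change between occurrences.

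\subsection{Topology Inference under Partial Observations}
Let $o\ge2$ be the number of observed nodes. The vector $w$ lists the weights of all pairs of observed nodes, $z\ge0$ lists the squared distances between their signals, and $Bw$ is the vector of degrees. The hidden nodes enter through $K\in\mathbb{R}^{o\times o}$. Put $k=\mathrm{vec}(K)$, $b=\mathrm{vec}(I)$, $a=(1,-1)^T$ and $d=(1,0)^T$. For $\alpha,\beta,\gamma>0$, the problem in \cite{peng} is
\begin{equation}\label{P}
\min_{x=(w,u,k,v)}\ f_1(w)+f_2(u)+f_3(k)+f_4(v)\quad\text{s.t.}\quad Ax=0,
\end{equation}
where
\begin{gather*}
f_1(w)=\tfrac12z^Tw+\beta\|w\|^2+\mathbb{I}_{\{w\ge0\}},\qquad f_2(u)=-\alpha\one^T\log u,\\
f_3(k)=2b^Tk+\gamma h(K),\qquad f_4(v)=d^Tv+\mathbb{I}_{\{v\ge0\}},\\
A=[M_1\ M_2\ M_3\ M_4]=\begin{bmatrix}\frac12z^T&0&2b^T&a^T\\ B&-I&0&0\end{bmatrix}.
\end{gather*}
Here $\mathbb{I}$ is the convex indicator function. Note that $\|M_2\|^2=1$, $\|M_3\|^2=4o$ and $\|M_4\|^2=2$.

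The norm $h$ is the sum of the column norms for GLOPSS-CS and the nuclear norm for GLOPSS-LR. We also allow $h=\sqrt{o}\,\|\cdot\|_F$, since the shrinkage formula printed for GLOPSS-CS in \cite{peng} belongs to a Frobenius penalty. Only two properties of $h$ are needed:
\begin{itemize}
\item[(N1)] $|\tr K|\le h(K)$ and $h(I)=o$. In particular, $I$ has dual norm $1$.
\item[(N2)] If $G\in\partial h(K)$, then $K=GS$ for a matrix $S$ with $\tr S=h(S)=h(K)$.
\end{itemize}
For the three norms, take $S$ to be the diagonal matrix of column norms, $(K^TK)^{1/2}$, and $\|K\|_FI/\sqrt o$, respectively. We abbreviate
\[
\omega=\tfrac12z^Tw,\quad s=2\tr K,\quad t=v_1-v_2,\quad J=[1-\tfrac\gamma2,1+\tfrac\gamma2],\quad \ell=[1-\tfrac\gamma2]_+ .
\]
The first constraint then reads $\omega+s+t=0$. By (N1),
\begin{equation}\label{f3}
f_3(k)\ge\eta s\ \text{ for all }\eta\in J,\qquad b^Tg/(2o)\in J\ \text{ for all }g\in\partial f_3(k).
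\end{equation}

\section{Optimization Framework}\label{s3}
\subsection{The GLOPSS Iteration}
Write $(x_1,x_2,x_3,x_4)=(w,u,k,v)$, let $\lambda=(\lambda_1,\lambda_2)\in\mathbb{R}\times\mathbb{R}^o$ be the multiplier, and put $y=(x,\lambda)$. Given $\rho>0$ and step sizes $\tau_j>0$, one step $y\mapsto y^+$ is\footnote{This is the iteration analysed in the appendix of \cite{peng}. The closed forms in Section 3 of that paper do not place $\rho$ consistently.}
\begin{equation}\label{alg}
\begin{aligned}
x_j^+&=\prox_{(\tau_j/\rho)f_j}\Big(x_j-\tau_jM_j^T\Big(\sum_{m<j}M_mx_m^++\sum_{m\ge j}M_mx_m-\lambda/\rho\Big)\Big),\quad j=1,\dots,4,\\
\lambda^+&=\lambda-\rho Ax^+.
\end{aligned}
\end{equation}
This map is Lipschitz, since it is composed of affine and proximal maps. Replacing $(x,\alpha,\beta)$ by $(\rho x,\rho\alpha,\beta/\rho)$ turns it into the same iteration with penalty $1$. \emph{We therefore take $\rho=1$ from now on.}

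\subsection{Optimality Conditions of the Subproblems}
For any function $F$ of $y$, write $F^+=F(y^+)$ and $\Delta F=F^+-F$. Put
\[
P_j=I/\tau_j-M_j^TM_j,\qquad \bar Ax=M_2u+M_3k+M_4v,\qquad \mu=\lambda_1^++\Delta t.
\]
Since $M_2^TM_3=0$ and $M_2^TM_4=0$, step \eqref{alg} is equivalent to $\Delta\lambda=-Ax^+$ together with $g_j\in\partial f_j(x_j^+)$, where
\begin{equation}\label{opt}
\begin{aligned}
g_1&=M_1^T(\lambda^++\bar A\Delta x)-P_1\Delta w,& g_2&=M_2^T\lambda^+-P_2\Delta u,\\
g_3&=2\mu b-P_3\Delta k,& g_4&=M_4^T\lambda^+-P_4\Delta v=\mu a-\Delta v/\tau_4.
\end{aligned}
\end{equation}
Thus the same scalar $\mu$ drives both $k$ and $v$. Let $\kappa=1/(4o\tau_3)-1$ and $\xi=b^Tg_3/(2o)$. By \eqref{f3} and \eqref{opt},
\begin{equation}\label{scalar}
v^+=[v+\tau_4(\mu a-d)]_+,\qquad \mu=\xi+\kappa\Delta s,\qquad \xi\in J.
\end{equation}
Also $\kappa s^2\le k^TP_3k$ for every $k$, because $s^2\le4o\|k\|^2$.

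\section{Convergence Analysis}\label{s4}
The set $\Q$ of KKT points of \eqref{P} is the set of fixed points of \eqref{alg}. It is described by $Ax=0$, $u>0$, $\lambda_2=\alpha/u$ and
\begin{equation}\label{kkt}
\begin{gathered}
0\le w\perp\tfrac12(1-\lambda_1)z+2\beta w-B^T\lambda_2\ge0,\\
-\tfrac2\gamma(1-\lambda_1)I\in\partial h(K),\qquad 0\le v\perp(1-\lambda_1,\lambda_1)\ge0.
\end{gathered}
\end{equation}
These conditions force $\ell\le\lambda_1\le1$, and they force $K=0$ unless $\lambda_1=1-\gamma/2$.

There is a KKT point with $\lambda_1=\ell$. Indeed, let $w^\ast$ minimize the coercive function $\frac{1-\ell}2z^Tw+\beta\|w\|^2-\alpha\one^T\log Bw$ over $w\ge0$. Take $K=-\omega^\ast I/(2o)$ and $v=0$ if $\gamma\le2$, and take $K=0$ and $v=(0,\omega^\ast)$ otherwise. Since $f_1$ is strongly convex, all KKT points share $w^\ast$, and hence $\omega^\ast$, $u^\ast$ and $\lambda_2^\ast$. The other components need not be unique.

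\subsection{Global Linear Convergence}
\begin{thm}\label{main}
Let $\alpha,\beta,\gamma,\rho>0$, and suppose that
\begin{equation}\label{steps}
\tau_1<\frac1{\|M_1\|^2},\qquad\tau_2<\frac1{\|M_2\|^2},\qquad\tau_3\le\frac1{2\|M_3\|^2},\qquad\tau_4<\frac1{\|M_4\|^2}.
\end{equation}
From every initial point, the iterates $y^i$ of GLOPSS-CS and GLOPSS-LR converge to some $y^\infty\in\Q$. Moreover, there are $C>0$ and $0<\varrho<1$ such that
\[
\|y^{i+n}-y^\infty\|\le C\varrho^{\,n}\dist(y^i,\Q)\qquad\text{for all }i,n\ge0 .
\]
The constants can be chosen uniformly for $y^0$ in a bounded set.
\end{thm}

We assume \eqref{steps} throughout this subsection, so $P_j\succ0$, $\kappa\ge1$ and $\tau:=\tau_4<\frac12$. Fix $y^\ast\in\Q$ and denote deviations from it by a tilde, as in $\tilde s=s-s^\ast$. Put $c=(1-\lambda_1^\ast,\lambda_1^\ast)$ and
\[
D_j=\langle\tilde x_j^+,\,g_j-M_j^T\lambda^\ast\rangle .
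\]
Monotonicity of $\partial f_j$ gives $D_j\ge0$. For $j=3,4$, convexity and positive homogeneity give $D_j\ge f_j(x_j^+)-\langle\lambda^\ast,M_jx_j^+\rangle$. Therefore
\begin{equation}\label{D}
D_3\ge(\eta-\lambda_1^\ast)s^+\ \text{ for all }\eta\in J,\qquad D_4\ge c^Tv^+ .
\end{equation}
We use two positive definite quadratic forms, one in $y$ and one in $\Delta y$:
\[
\|y\|_H^2=\sum_j\|x_j\|_{P_j}^2+\|\bar Ax\|^2+\|\lambda\|^2,\qquad
R=\sum_j\|\Delta x_j\|_{P_j}^2+\|\bar A\Delta x+\Delta\lambda\|^2 .
\]
The first lemma, proved in Appendix \ref{a1}, isolates the effect of having more than two blocks.

\begin{lem}\label{energy}
Every step satisfies $\ \frac12\Delta\|\tilde y\|_H^2+\frac12R+\sum_jD_j=\tilde s^+\Delta t$.
\end{lem}

The right side is the sum of the terms $a_l\tilde s^+\Delta v_l$ for $l=1,2$. The next lemma, proved in Appendix \ref{a2}, shows that each of them telescopes, up to terms that the left side absorbs. Call $y^\ast$ \emph{mixed} if $K^\ast\ne0$ and $v_2^\ast>0$. By \eqref{kkt}, this can happen only when $\gamma=2$ and $\lambda_1^\ast=0$.

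\begin{lem}\label{cross}
For $l=1,2$ there is a function $\Psi_l$ of $y$ with $-\frac\tau2\|\tilde k\|_{P_3}^2\le\Psi_l\le C\|\tilde y\|^2$, where $C$ does not depend on $y^\ast$, such that
\[
a_l\tilde s^+\Delta v_l+\Delta\Psi_l\le\tau\big(\tfrac12\|\Delta k\|_{P_3}^2+D_3\big)+c_lv_l^+ .
\]
If $y^\ast$ is mixed and $l=2$, the inequality is asserted only for steps with $v_2^+>0$.
\end{lem}

Set $E=\frac12\|\tilde y\|_H^2+\Psi_1+\Psi_2$. Adding the two lemmas and using \eqref{D} and $2\tau<1$, we obtain
\begin{equation}\label{lyap}
(\tfrac12-\tau)\|\tilde y\|_H^2\le E\le C\|\tilde y\|^2,\qquad \Delta E\le-(\tfrac12-\tau)R,
\end{equation}
with the same proviso for mixed points. Summation gives the following estimate; see Appendix \ref{a3}.

\begin{lem}\label{stable}
There is $C$ such that, for every initial point, every $y^\ast\in\Q$ and every $n\ge0$,
\[
\|y^n-y^\ast\|^2+\sum_{i<n}\|y^{i+1}-y^i\|^2\le C\|y^0-y^\ast\|^2 .
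\]
\end{lem}

The last ingredient is the error bound, proved in Appendix \ref{a4}.

\begin{lem}\label{eb}
For every bounded set there is $C$ such that $\dist(y^+,\Q)\le C\|y^+-y\|$ whenever $y^+$ lies in that set.
\end{lem}

\noindent\textit{Proof of Theorem \ref{main}.} By Lemma \ref{stable}, the iterates are bounded, uniformly for $y^0$ in a bounded set. Let $\delta_i=\dist(y^i,\Q)$. Apply Lemma \ref{stable} starting from $y^i$, with $y^\ast$ nearest to $y^i$, and then apply Lemma \ref{eb}. For some $C_0>1$ this gives
\[
T_i:=\sum_{j\ge i}\delta_j^2\le C_0\delta_i^2,\qquad \sup_{j\ge i}\|y^j-y^i\|\le C_0\delta_i .
\]
Hence $T_{i+1}=T_i-\delta_i^2\le(1-1/C_0)T_i$, and so $\delta_{i+n}^2\le C_0(1-1/C_0)^n\delta_i^2$. The second inequality now shows that the sequence is Cauchy. Its limit lies in the closed set $\Q$ and satisfies $\|y^{i+n}-y^\infty\|\le C_0\delta_{i+n}$. \hfill$\square$

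\subsection{Selection of Step-sizes}
Theorem 3 of \cite{peng} assumes only that $\tau_j<1/\|M_j\|^2$ for all four blocks. It asserts that, for some $\varrho<1$ and all $i$,
\begin{equation}\label{claim}
\dist_M(y^{i+1},\Q)\le\varrho\,\dist_M(y^i,\Q),\qquad M=\mathrm{Diag}[P_1;P_2;P_3;I/\tau_4;I].
\end{equation}
Since all norms are equivalent, Theorem \ref{main} yields $\dist_M(y^{i+n},\Q)\le C\varrho^n\dist_M(y^i,\Q)$. This differs from \eqref{claim} by the prefactor $C$ and by the factor $2$ in the bound on $\tau_3$. The next two propositions, proved in Appendices \ref{a5} and \ref{a6}, account for these differences. Both hold for each of the three norms $h$.

\begin{prop}\label{nocontr}
There are an instance of \eqref{P}, step sizes satisfying \eqref{steps} and an initial point for which $\dist_M(y^1,\Q)>\dist_M(y^0,\Q)$.
\end{prop}

\begin{prop}\label{cycle}
There are an instance of \eqref{P} with $o=3$ and step sizes $\tau_j<1/\|M_j\|^2$, $j=1,\dots,4$, for which GLOPSS has a nonconstant periodic orbit.
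\end{prop}

\begin{remark}
Under \eqref{steps}, a different quantity contracts at every step when $\gamma\ne2$. There are then no mixed points. By \eqref{lyap} and Lemma \ref{eb}, $\inf_{y^\ast\in\Q}E$ is comparable to $\dist^2(y,\Q)$ and decreases by a fixed factor along each orbit. If $\gamma<2$ and $z>0$, all KKT points have $K^\ast\neq0$ and $v^\ast=0$. The construction in Appendix \ref{a2} then gives $E=\frac12\|\tilde y\|_{M'}^2$ with
\[
M'=\mathrm{Diag}\big[P_1;\ I/\tau_2;\ I/\tau_3;\ I/((1-4o\tau_3)\tau_4);\ I\big],
\]
so \eqref{claim} holds with $M'$ in place of $M$.
\end{remark}

\section{Conclusion}\label{s5}
The global linear convergence of GLOPSS follows from a two-block energy identity, a scalar telescoping estimate and an elementary error bound. Three of the four step-size bounds proposed in \cite{peng} can be kept, provided the bound on $\tau_3$ is reduced. We do not know the largest constant that can replace $\frac12$ in \eqref{steps}. The adaptive-penalty and statistical recovery statements of \cite{peng} are separate questions and are not treated here.

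\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of \textit{Lemma \ref{energy}}}\label{a1}
\textit{Proof.} By \eqref{opt} and $Ax^\ast=0$,
\[
\sum_jD_j=\langle Ax^+,\tilde\lambda^+\rangle+\langle M_1\tilde w^+,\bar A\Delta x\rangle+\tilde s^+\Delta t-\sum_j\langle\tilde x_j^+,P_j\Delta x_j\rangle .
\]
Substituting $Ax^+=-\Delta\lambda$ and $M_1\tilde w^+=-\Delta\lambda-\bar A\tilde x^+$ gives
\[
\sum_jD_j=\tilde s^+\Delta t-\langle\tilde y^+,\Delta y\rangle_H-\langle\Delta\lambda,\bar A\Delta x\rangle .
\]
Now use $2\langle\tilde y^+,\Delta y\rangle_H=\Delta\|\tilde y\|_H^2+\|\Delta y\|_H^2$ and $\|\Delta y\|_H^2+2\langle\Delta\lambda,\bar A\Delta x\rangle=R$. \hfill$\square$

\subsection{Proof of \textit{Lemma \ref{cross}}}\label{a2}
\textit{Proof.} First let $y^\ast$ be mixed, $l=2$ and $v_2^+>0$. Then $\Delta v_2=-\tau\mu$ and $\lambda_1^\ast=0$, so \eqref{opt} gives
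$-\tilde s^+\Delta v_2=\tau(D_3+\langle\tilde k^+,P_3\Delta k\rangle)$. The claim holds with equality for $\Psi_2=-\frac\tau2\|\tilde k\|_{P_3}^2$.

In all other cases, put $\sigma=a_l\tilde s$ and $e=a_l\xi-d_l$. We choose a weight $\epsilon\in[0,1]$, depending only on $y^\ast$ and $l$, such that
\begin{equation}\label{weight}
\epsilon v_l^\ast=0,\qquad \epsilon e\le c_l,\qquad(1-\epsilon)e\sigma^+\le D_3 .
\end{equation}
\begin{itemize}
\item If $K^\ast\ne0$, take $\epsilon=1$. Here $\lambda_1^\ast=1-\gamma/2\ge0$ and $v_l^\ast=0$. For $l=1$ we have $e=\xi-1\le\gamma/2=c_1$, and for $l=2$ we have $e=-\xi\le0$.
\item If $K^\ast=0$, take $\epsilon=c_1/(\gamma/2)$ for $l=1$ and $\epsilon=c_2/(1+\gamma/2)$ for $l=2$. The first two conditions hold because $c_lv_l^\ast=0$ and each denominator bounds $|e|$. The third is \eqref{D} with $\eta=(1-\epsilon)\xi+\epsilon(1-a_l\gamma/2)\in J$.
\end{itemize}
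Now define
\[
q=\frac{v_l}{\tau\kappa}-\sigma,\qquad\phi(q)=\tfrac12[-q]_+^2+\tfrac\epsilon2[q]_+^2,\qquad\Psi_l=\tau\kappa\big(\phi(q)-\tfrac12\sigma^2\big).
\]
The lower bound on $\Psi_l$ follows from $\kappa\sigma^2\le\|\tilde k\|_{P_3}^2$. Since $q^\ast\ge0$ and $\epsilon q^\ast=0$, we have $\phi(q)\le\frac12(q-q^\ast)^2$, which gives the upper bound.

By \eqref{scalar}, $\kappa\Delta q=e+\nu$, where $\nu\ge0$ and $\nu v_l^+=0$. Use $\Delta v_l=\tau\kappa(\Delta q+\Delta\sigma)$ and the convexity inequality $\Delta\phi\le\phi'(q^+)\Delta q$ to get
\[
\sigma^+\Delta v_l+\Delta\Psi_l\le\tfrac{\tau\kappa}2(\Delta\sigma)^2+\tau\psi\,(e+\nu),
\]
where
\[
\psi=\sigma^++\phi'(q^+)=\epsilon\frac{v_l^+}{\tau\kappa}+(1-\epsilon)\min\Big\{\sigma^+,\frac{v_l^+}{\tau\kappa}\Big\}.
\]
If $\nu>0$, then $v_l^+=0$ and $\psi\le0$; thus $\psi\nu\le0$. Since $v_l^+\ge0$, the minimum equals $\chi\sigma^+$ for some $\chi\in[0,1]$. Hence \eqref{weight} and $\kappa\ge1$ give $\tau\psi e\le c_lv_l^++\tau D_3$. Finally, $\kappa(\Delta\sigma)^2\le\|\Delta k\|_{P_3}^2$. \hfill$\square$

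\subsection{Proof of \textit{Lemma \ref{stable}}}\label{a3}
\textit{Proof.} Summing \eqref{lyap} proves the claim, unless $y^\ast$ is mixed and $v_2^m=0$ for some $m\ge1$. In that case take the least such $m$. Summation gives the claim for $n<m$. It extends to $n=m$ because the iteration map is Lipschitz and fixes $y^\ast$. In particular, $v_2^\ast\le\|y^m-y^\ast\|\le C\|y^0-y^\ast\|$.

Replace $(K^\ast,v_2^\ast)$ by $(K^\ast-v_2^\ast I/(2o),\,0)$. This preserves $s+t$. It also preserves \eqref{kkt}, because $\{K:-I\in\partial h(K)\}$ is a convex cone containing $-I$. The new KKT point is not mixed and lies within $C\|y^0-y^\ast\|$ of both $y^\ast$ and $y^m$. Summing \eqref{lyap} for this point from step $m$ onward completes the proof. \hfill$\square$

\subsection{Proof of \textit{Lemma \ref{eb}}}\label{a4}
\textit{Proof.} Let $r=\|\Delta y\|$ and $\delta=\dist(y^+,\Q)$, and let $y^\ast$ be nearest to $y^+$. We drop the superscript $+$. By \eqref{opt}, $Ax=O(r)$ and $g_j=M_j^T\lambda+O(r)$. Strong convexity of $f_1$ gives
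\[
2\beta\|\tilde w\|^2\le\sum_jD_j=\langle Ax,\tilde\lambda\rangle+O(r\delta)=O(r\delta).
\]
It suffices to show that $\delta=O(\varepsilon)$ for $\varepsilon=r+\|\tilde w\|$, since $\delta=O(r+\sqrt{r\delta})$ implies $\delta=O(r)$. As $\delta$ is bounded, we may assume that $\varepsilon$ is small.

The constraints and the formula for $g_2$ give $u=u^\ast+O(\varepsilon)$, $\lambda_2=\lambda_2^\ast+O(\varepsilon)$ and $s+t=-\omega^\ast+O(\varepsilon)$. From $\xi\in J$ and $g_4\le d$ we get $\ell-O(\varepsilon)\le\lambda_1\le1+O(\varepsilon)$. By homogeneity,
\begin{equation}\label{euler}
f_3(k)+f_4(v)=g_3^Tk+g_4^Tv=-\lambda_1\omega^\ast+O(\varepsilon).
\end{equation}

\emph{Case $\omega^\ast>0$.} The left side of \eqref{euler} is at least $\ell(s+t)$, so $\lambda_1=\ell+O(\varepsilon)$. Hence $d-g_4=(1-\ell,\ell)+O(\varepsilon)$, and complementarity gives $v_1=0$ and $\ell v_2=0$. Likewise, some $G\in\partial h(K)$ equals $-\frac2\gamma(1-\ell)I+O(\varepsilon)$.

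If $\gamma>2$, then $G$ has dual norm less than $1$, so $K=0$; put $\bar K=0$. If $\gamma\le2$, then $G=-I+O(\varepsilon)$, and (N2) gives $K=-S+O(\varepsilon)$ with $-I\in\partial h(-S)$; put $\bar K=-S$. In both situations $(\bar K,v)$ satisfies the second line of \eqref{kkt} with multiplier $\ell$, and so do its positive multiples. Since $2\tr\bar K+t=-\omega^\ast+O(\varepsilon)$, scaling by a factor $1+O(\varepsilon)$ restores the first constraint. Together with $(w^\ast,u^\ast,\ell,\lambda_2^\ast)$, this gives a KKT point within $O(\varepsilon)$ of $y$.

\emph{Case $\omega^\ast=0$.} The left side of \eqref{euler} equals $s+t+\gamma h(K)+v_2$. Hence $K$ and $v_2$ are $O(\varepsilon)$, and then so is $v_1$. Since $z^Tw^\ast=0$, the point $(w^\ast,u^\ast,0,0,\eta,\lambda_2^\ast)$ lies in $\Q$ exactly when
\[
\ell\le\eta\le1,\qquad\tfrac12(1-\eta)z+2\beta w^\ast-B^T\lambda_2^\ast\ge0 .
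\]
These are finitely many affine inequalities in one variable, and $\eta=\ell$ satisfies them. Because $g_1\le\frac12z+2\beta w$, the value $\eta=\lambda_1$ violates each by at most $O(\varepsilon)$. It is therefore within $O(\varepsilon)$ of their solution interval. \hfill$\square$

\medskip
The proof of Theorem \ref{main} is now complete. The rest of the appendix concerns only the counterexamples.

\subsection{Proof of \textit{Proposition \ref{nocontr}}}\label{a5}
\textit{Proof.} Take $o=2$, $z=2$, $\alpha=1$, $\beta=\frac12$ and $\gamma=4$, so that $M_1=(1,1,1)^T$. One KKT point is $w=1$, $u=(1,1)$, $K=0$, $v=(0,1)$, $\lambda=(0,1,1)$. Obtain $y^0$ from it by changing $u$ to $(2,2)$. Let $\tau_1=\frac14$ and $\tau_2=\frac{20}{21}$, with any admissible $\tau_3,\tau_4$. Then $P_1=1$ and $P_2=I/20$, and \eqref{alg} gives $w^1=\frac75$. All KKT points have $w=1$, so
\[
\dist_M^2(y^1,\Q)\ge\tfrac4{25}>\tfrac1{10}\ge\dist_M^2(y^0,\Q).\tag*{$\square$}
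\]

\subsection{Proof of \textit{Proposition \ref{cycle}}}\label{a6}
The construction follows the classical idea of harmonic balance. We tune $(w,u,\lambda_2)$ to resonate at two frequencies, choose a waveform for which the slack variable sustains both, and obtain an exact orbit from Brouwer's theorem. The slack update is Lindley's queueing recursion \cite{lindley}. Symbols introduced here are local to this subsection, and $\mathrm{i}^2=-1$.

\medskip\noindent\textit{Proof.} Order the three edges so that $B=\one\one^T-I$. Write $\nabla x_n=x_n-x_{n-1}$ and $\tau'=\tau_2/(1-\tau_2)$. By \eqref{opt}, periodic sequences with $w,u,v_2>0$ and $K=(s/6)I$ form an orbit if
\begin{gather}
\nabla w/\tau_1=(1-\nabla^2)(\tfrac12\lambda_1z+B\lambda_2)-\tfrac12z-2\beta w,\quad
\nabla u/\tau'=\alpha/u-\lambda_2,\quad\nabla\lambda_2=u-Bw,\label{c1}\\
\mu=\xi+\kappa\nabla s,\quad\xi\in1+\tfrac\gamma2\partial|s|,\quad
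v_{1,n}=[v_{1,n-1}+\tau_4(\mu_n-1)]_+,\quad\nabla v_2=-\tau_4\mu,\label{c2}\\
\lambda_1=(1-\tau_4)\mu-\nabla v_1,\qquad s=-\omega-t-\nabla\lambda_1.\label{c3}
\end{gather}

\emph{Step 1: a waveform.} For $r\in[\frac12,\frac65]$ and small $\delta>0$, let
\[
X=X_2+X_3,\qquad X_2(\theta)=\sin2\theta+\delta\cos2\theta,\qquad X_3(\theta)=-r\sin3\theta .
\]
The odd part of $X$ is $W=\sin\theta\,(r+2\cos\theta-4r\cos^2\theta)$. With $S=\sqrt{1+4r^2}$, the last factor vanishes at $\cos\theta=(1\pm S)/(4r)$. The larger root is at least $\frac34$. The smaller is $\cos\theta_1\in[-\frac13,0)$, where $\theta_1\in(\frac\pi2,\pi)$ and $|W'(\theta_1)|=2S\sin^2\theta_1$.

Let $m$ be the median of $X$ over a period, which is continuous in $r$. We claim that $0<m<\delta$ for all $r$ when $\delta$ is small. Pairing $\theta$ with $-\theta$ shows that
\[
|\{X>L\}|-\pi=\big|\{|W|<\delta\cos2\theta-L\}\cap(0,\pi)\big|-\big|\{|W|<L-\delta\cos2\theta\}\cap(0,\pi)\big| .
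\]
This is negative for $L=\delta$. For $L=0$, the second set lies near $\theta_1$ and has measure at most $(1+o(1))\delta/S$, since $|\cos2\theta_1|\le\sin^2\theta_1$. The first has measure at least $(\frac32-o(1))\delta/S$, since $|W'(0)|=|2-3r|\le\frac23S$. These estimates are uniform in $r$ and prove the claim.

Let $\chi=\mathrm{sign}(X-L)$ and $Y(\theta)=\int_0^\theta\chi$. For $L=m$, the function $Y$ is periodic and $X=m>0$ at its minimizers. We locate them at the two ends of the range of $r$, first for $\delta=m=0$, when $Y$ is even.
\begin{itemize}
\item For $r=\frac12$, $Y$ rises on $(0,\theta_1)$ and falls on the shorter interval $(\theta_1,\pi)$. Its only minimizer modulo $2\pi$ is $0$.
\item For $r=\frac65$, $Y$ falls up to $\theta_0=\arccos\frac34$, rises up to $\theta_1=\arccos(-\frac13)$, and then falls up to $\pi$. Here $Y(\pi)-Y(\theta_0)=2\theta_1-\pi-\theta_0<0$, because $\cos(2\theta_1-\pi)=\frac79>\frac34$. Its only minimizer is $\pi$.
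\end{itemize}
In both cases $W'>0$ at the minimizer. For small $\delta>0$ the minimizer therefore moves slightly to the left, since $X(0)=X(\pi)=\delta>m$. At that point $X_3>0$ if $r=\frac12$, and $X_3<0$ if $r=\frac65$. Fix such a $\delta$.

Now take $L=m+\eta$ with $\eta>0$. The function $V(\theta)=Y(\theta)-\min_{\theta'\le\theta}Y(\theta')$ is periodic, and the minimum is attained in $[\theta-2\pi,\theta]$. Let $Z$ be the zero set of $V$ in a period. Then $V'=\chi+1_Z$ almost everywhere, so $|Z|=-\int\chi>0$. As $\eta\to0$ and $r$ converges, points of $Z$ can accumulate only at minimizers of the limiting periodic $Y$. By compactness we can therefore fix a small $\eta$ so that $X$ is bounded below on $Z$ by a positive constant for all $r$, while $\int_ZX_3$ is positive at $r=\frac12$ and negative at $r=\frac65$.

The integral $\int_ZX_3=-\int(VX_3'+\chi X_3)$ is continuous in $r$. Hence we can choose $r$ so that $\int_ZX_2$ and $\int_ZX_3$ are both positive and the ratio of the second to the first is as small as we wish. Set $\gamma=4\pi/|Z|>2$ and
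\[
\xi^\circ=1+\tfrac\gamma2\chi,\qquad\lambda^\circ=\tfrac12\xi^\circ-\tfrac\gamma4V'=\tfrac12-\tfrac\gamma41_Z,\qquad
\zeta_l^\circ=-\widehat{\lambda^\circ}(l)/\widehat X(l)\quad(l=2,3),
\]
where hats denote Fourier coefficients, normalized as averages. Then $\xi^\circ$ has mean zero, $\mathrm{Re}\,\zeta_l^\circ=\frac\gamma4\int_ZX_l\big/\int X_l^2>0$, and $\mathrm{Re}\,\zeta_3^\circ/\mathrm{Re}\,\zeta_2^\circ$ is as small as we wish.

\emph{Step 2: solving \eqref{c1}.} Let the period $N$ be large, and put $\Omega=2\pi/N$ and $\Lambda=N^{3/2}$. Let $\lambda_1$ be an $N$-periodic sequence bounded independently of $N$, and let $\zeta_l$ lie in a small fixed closed disc around $\zeta_l^\circ$. Choose unit eigenvectors $e_2\perp\one$ and $e_3=\one/\sqrt3$ of $B$, with eigenvalues $\sigma_2=-1$ and $\sigma_3=2$. Define real $x_l$, the step sizes $\tau_1,\tau'$, and $z=2(z_2e_2+z_3e_3)$ with $z_l>0$ by
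\[
1-\mathrm{i}x_l=\frac{\zeta_l}{\mathrm{Re}\,\zeta_l},\qquad
\tau'+\sigma_l^2\tau_1=(l\Omega)^2+x_l(l\Omega)^3,\qquad
z_l^2=\frac{9l^4\Lambda}{25\sigma_l^2\,\mathrm{Re}\,\zeta_l}\qquad(l=2,3).
\]
Then $\tau_1\sim\frac53\Omega^2$ and $\tau'\sim\frac73\Omega^2$, so $0<\tau_2<1$ and $\tau_1\|M_1\|^2=O(N^{-1/2})$. By Step 1, the direction of $z$ is close to that of $\one$. Thus $z$ lists the squared side lengths of a triangle and arises from actual signals.

First take $\alpha=\beta=0$ and consider only the nonzero frequencies in \eqref{c1}. At frequency $j$, $0<|j|\le N/2$, the operator $\nabla$ acts as $D=1-e^{-\mathrm{i}j\Omega}$. Eliminating $u$ and $\lambda_2$ gives
\[
\widehat\omega(j)=\widehat{\lambda_1}(j)\sum_{l=2,3}\frac{z_l^2\tau_1(1-D^2)(D^2+\tau')}{D\,[D^2+\tau'+\sigma_l^2\tau_1(1-D^2)]}.
\]
For $j=l$, the bracket equals $(l\Omega)^3(x_l+\mathrm{i}+o(1))$, and the $l$-th summand is $(1+o(1))\Lambda/\zeta_l$. For $|j|\ne l$, the bracket has modulus at least a constant times $|D|^2$, and the summand is $O(\Lambda\Omega/|j|)$. No bracket vanishes, so this linear system is invertible. By the Cauchy--Schwarz inequality and Parseval's identity, uniformly in $n$ and in the data,
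\begin{equation}\label{resp}
\omega_n-\mean\omega=2\Lambda\,\mathrm{Re}\sum_{l=2,3}\zeta_l^{-1}\widehat{\lambda_1}(l)e^{\mathrm{i}l\Omega n}+o(\Lambda).
\end{equation}

Next fix $N$ and take $\alpha=\epsilon^{-3}$ and $2\beta=\epsilon$. Substitute $w=\epsilon^{-2}\bar w+w'$, $u=\epsilon^{-2}B\bar w+u'$ and $\lambda_2=\mean(\alpha/u)+\lambda_2'$, where $w',u',\lambda_2'$ have mean zero. The zero-mean part of \eqref{c1} is the linear system above, plus smooth terms that vanish identically at $\epsilon=0$. The remaining equation is
\[
\bar w=B\mean\big(1/(B\bar w+\epsilon^2u')\big)+\tfrac\epsilon2(\mean\lambda_1-1)z .
\]
At $\epsilon=0$ it has the solution $\bar w=\one$, with invertible Jacobian $I+B^2/4$. The data $(\lambda_1,\zeta_2,\zeta_3)$ range over a compact set. For small $\epsilon>0$, the implicit function theorem therefore gives a solution of \eqref{c1} that is continuous in the data and still satisfies \eqref{resp}. As $\epsilon\to0$, all entries of $w$, $u$ and $\omega$ tend uniformly to $+\infty$.

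\emph{Step 3: a fixed point.} Take $\tau_4=\frac12-\frac1N$ and $\kappa=N^{-2}$, so that $\tau_3<1/\|M_3\|^2$. For small $\eta'>0$, consider the cube
\[
\mathcal C=\{p\in\mathbb{R}^N:\ |p_n-\Lambda X(n\Omega)|\le\eta'\Lambda\ \text{ for all }n\}.
\]
For $p\in\mathcal C$, let $\xi$ be its Euclidean projection onto $\{\xi\in J^N:\sum_n\xi_n=0\}$. The optimality condition provides a constant $\vartheta$ such that $s=p-\xi-\vartheta$ satisfies $\xi\in1+\frac\gamma2\partial|s|$. Extend these sequences periodically and put
\[
\mu=\xi+\kappa\nabla(p-\xi),\qquad v_{1,n}=\tau_4\max_{0\le j<N}\sum_{n-j<i\le n}(\mu_i-1).
\]
Since $\mu$ has mean zero, $v_1$ solves its recursion in \eqref{c2}, and $\nabla v_2=-\tau_4\mu$ determines a periodic $v_2$ up to a constant. Define $\lambda_1$ by the first equation of \eqref{c3}. It is continuous in $p$ and bounded independently of $N$.

Let $\eta'\to0$ and $N\to\infty$; the following limits are uniform in $p$. The distribution function of $X$ is continuous and strictly increasing on its range, and both $\xi$ and $\xi^\circ$ have mean zero. Hence $\vartheta/\Lambda\to L$ and $\mean|\xi_n-\xi^\circ(n\Omega)|\to0$. Also $\mu-\xi=O(N^{-1/2})$, so $\max_n|\Omega v_{1,n}-\frac\gamma4V(n\Omega)|\to0$. It follows that $\widehat{\lambda_1}(l)\to\widehat{\lambda^\circ}(l)$ for $l=2,3$. We may thus fix $\eta'$ so that $\zeta_l:=-\widehat{\lambda_1}(l)/\widehat X(l)$ lies in the disc of Step 2 for all large $N$ and all $p\in\mathcal C$.

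Step 2 now supplies $z$, $\tau_1$, $\tau_2$ and $\omega$ as continuous functions of $p$. Let $F(p)$ be the zero-mean part of $\xi-\omega-t-\nabla\lambda_1$. Since $t-\mean t=O(N)=o(\Lambda)$, equation \eqref{resp} gives $F(p)_n=\Lambda X(n\Omega)+o(\Lambda)$. For large $N$, and then small $\epsilon$, $F$ therefore maps $\mathcal C$ continuously into itself. Brouwer's theorem gives a fixed point.

At this point the second equation of \eqref{c3} holds up to a constant, which we absorb into $v_2$. Then $v_2=v_1+s+\omega+\nabla\lambda_1$ is positive for small $\epsilon$, because $s=O(\Lambda)$ and $\omega\to+\infty$. All of \eqref{c1}--\eqref{c3} hold, and $\xi$ is not constant. We have obtained a nonconstant periodic orbit. \hfill$\square$

\end{document}
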